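# Quadratic reduction of hyperbolicity cones and second-order conditions in $C^{1,1}$ vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $\min_C f(x)$, $g(x)\in -K$, with $C^{1,1}$ data and closed convex cones with nonempty interiors, by moving the constraint to the vertex of another cone. We prove that every hyperbolicity cone, near each of its points, is the inverse image of a finite-dimensional closed convex cone under the quadratic map $h\mapsto(h,hh^T)$, and that this map satisfies Robinson's condition. The proof rests on a splitting theorem, which expresses the smallest eigenvalue of any hyperbolic polynomial through $2\times2$ matrices without loss of the spectral gap. Copositive cones admit such a reduction of class $C^{1,1}$, but in general none of class $C^2$. When $K$ is a finite product of cones of these two kinds, we obtain necessary conditions and sufficient conditions in terms of the second-order Dini derivative and a multiplier moving along a parabola. Under a local error bound for the constraint, the sufficient conditions characterize the isolated minimizers of order two. The reversal question of Ginchev, Guerraggio and Rocca, as originally posed, has a negative answer.

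*Key words:* Vector optimization, $C^{1,1}$ optimization, Hyperbolic polynomials, Cone reducibility, Second-order conditions.

*Math. Subject Classification:* 90C29, 90C46, 90C25, 49J52.

## 1 Introduction

Our subject is the vector problem

$$\min{}_C f(x),\qquad g(x)\in -K. \tag{1}$$

The functions $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are $C^{1,1}$, that is, they have locally Lipschitz derivatives. The cones $C\ne\mathbb R^m$ and $K$ are closed and convex and have interior points.

Ginchev, Guerraggio, Rocca [9] proposed second-order conditions for (1) that involve only the Dini derivative of $(f,g)$ and a multiplier. They asked whether, under their constraint qualification, the sufficient condition holds at every isolated minimizer of order two. Their conditions are the right ones when $g(x^0)=0$. Away from the vertex they miss the curvature of $K$, a phenomenon known as the envelope-like effect [17, 12]. In Example 2 both their necessary condition and the reversal fail for this reason. This leads to the question studied here: which cones can be rewritten, near a given point and by a map of class at least $C^{1,1}$, as a constraint at the vertex of another cone?

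For polyhedral, Lorentz and positive semidefinite cones this is the cone reducibility of Bonnans, Shapiro [4]. The corresponding property of functions is Shapiro's decomposability [21]. In the semidefinite case the reduction is a Schur complement, and it passes by restriction to cones given by a strictly feasible linear matrix inequality.

We prove that a reduction exists for **every hyperbolicity cone**, and that one quadratic map serves for all such cones and all their points. The map satisfies Robinson's condition. In general it cannot be a submersion, as required in [4], and it cannot be linear.

Hyperbolicity cones [7, 11, 1] include all the cones just named. To our knowledge a reduction has not been available for this class. Matrix results are usually transferred to it by the theorem of Helton, Vinnikov [14], but that theorem concerns three variables, and in more variables no power of the polynomial need have a definite determinantal representation [5]. We use no such representation. The closest structural result we know for the whole class is amenability, a first-order property proved by Lourenço, Roshchina, Saunderson [18].

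The curvature of $K$ is often handled by assuming second-order or parabolic regularity [3, 19]. These are asymptotic properties, whereas a reduction describes $K$ exactly in a whole neighbourhood. Conditions for very general constraints are given in [8, 2], and recent $C^{1,1}$ conditions for finitely many inequalities in [22]. Our conditions keep the form of [9]: they are linear in a finite-dimensional multiplier and contain no second-order tangent sets.

Section 2 collects definitions. Section 3 proves the splitting theorem, and Section 4 derives the reductions. Section 5 gives the second-order conditions, and Section 6 treats their reversal.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, and linear functionals are identified with vectors. The positive polar cone of a set $M$ is $M'$. We write $\mathbb S^k$ for the real symmetric $k\times k$ matrices with the trace inner product, $\mathbb S^k_+$ for the positive semidefinite ones, and $E_{ij}$ for the matrix units. The *copositive cone* consists of the $A\in\mathbb S^k$ with $v^TAv\ge0$ for all $v\ge 0$.

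A feasible point $x^0$ of (1) is a *w-minimizer* if no nearby feasible $x$ satisfies $f(x)-f(x^0)\in-\operatorname{int}C$. It is an *i-minimizer of order two* if, for some $A>0$ and all nearby feasible $x$,
$$\operatorname{dist}(f(x)-f(x^0),-C)\ge A\|x-x^0\|^2 .$$

For a $C^{1,1}$ function $\Phi$ put
$$\delta_t\Phi(u)=\frac2{t^2}\big(\Phi(x^0+tu)-\Phi(x^0)-t\Phi'(x^0)u\big).$$
The second-order Dini derivative $\Phi''_u(x^0)$ is the set of cluster points of $\delta_t\Phi(u)$ as $t\to0^+$. Let $\ell$ be a local Lipschitz constant of $\Phi'$. By [9, Lemma 1], for bounded $u,v$ and small $t$,
$$\|\delta_t\Phi(u)-\delta_t\Phi(v)\|\le \ell\,(\|u\|+\|v\|)\,\|u-v\|. \tag{2}$$

We say that a $C^1$ map $\Xi:\mathbb R^p\to\mathbb R^q$ with $\Xi(0)=0$ *reduces $K$ to a vertex at* $z\in K$ if there is a closed convex cone $Q\subset\mathbb R^q$ such that
$$z+h\in K\iff \Xi(h)\in Q\quad\text{for all small }h,\qquad\text{and}\qquad \operatorname{im}\Xi'(0)-Q=\mathbb R^q .$$
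The last equality is Robinson's condition. It holds whenever $\operatorname{im}\Xi'(0)$ meets $\operatorname{int}Q$. By [20] it implies, for some $c>0$ and all small $h$,
$$\operatorname{dist}(z+h,K)\le c\,\operatorname{dist}(\Xi(h),Q). \tag{3}$$

A homogeneous real polynomial $P$ of degree $d\ge1$ on $\mathbb R^p$ is *hyperbolic* with respect to $e$ if $P(e)\ne0$ and, for every $a$, all roots of $t\mapsto P(a-te)$ are real. These roots $\lambda_1(a)\le\dots\le\lambda_d(a)$ are the *eigenvalues* of $a$. Thus $P(a)=P(e)\prod_i\lambda_i(a)$, and the eigenvalues of $\alpha e+\beta a$ are the numbers $\alpha+\beta\lambda_i(a)$. The *hyperbolicity cone* is $K=\{a\mid\lambda_1(a)\ge0\}$.

We use two facts from Gårding's theory [7, 13]:

- $K$ is a closed convex cone with interior $\{\lambda_1>0\}$.
- $\lambda_i(a+b)\ge\lambda_i(a)$ for all $i$, all $a$ and all $b\in K$.

Consequently $|b|=\max_i|\lambda_i(b)|$ is a seminorm, and
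$$|\lambda_i(a+b)-\lambda_i(a)|\le|b|. \tag{4}$$
Put $\Sigma=\{\eta\in K'\mid\langle\eta,e\rangle=1\}$. Since $\lambda_1(a)=\max\{t\mid a-te\in K\}$, we also have
$$\lambda_1(a)=\min_{\eta\in\Sigma}\langle\eta,a\rangle,\qquad \lambda_d(a)=\max_{\eta\in\Sigma}\langle\eta,a\rangle. \tag{5}$$

## 3 Splitting at a spectral gap

In this section $K$ is the hyperbolicity cone of $P$. For symmetric matrices the next lemma follows from Kadison's inequality [15] and the gap argument of Temple and Kato [16]. We prove it in general by counting real zeros.

**Lemma 1** *Let $b_1,\dots,b_N\in K$ and $t_1,\dots,t_N\in\mathbb R$. Put $X=\sum b_j$ and $Y=\sum t_jb_j$. If $\alpha<\beta$ and $P(tX-Y)\ne0$ for $\alpha<t<\beta$, then*
$$B=\sum_j(t_j-\alpha)(t_j-\beta)\,b_j\in K .$$

**Proof.** Suppose that $B\notin K$. After shrinking the interval slightly, we may assume that $P(tX-Y)\neq0$ on $[\alpha,\beta]$. Both properties survive small changes of the data. So we may assume that all $b_j\in\operatorname{int}K$ and that $\alpha,\beta,t_1,\dots,t_N$ are distinct. Adding a small multiple of $e$ to $b_1$, we may also assume $P(B)\ne0$. Let $k\ge1$ be the number of negative eigenvalues of $B$.

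Put $c_j=(t_j-\alpha)(t_j-\beta)$ and
$$G(t)=\sum_j\frac{c_j}{t-t_j}\,b_j,\qquad F(t)=P\Big(G(t)\prod_j(t-t_j)\Big).$$
Since $tG(t)\to B$ as $|t|\to\infty$, the polynomial $F$ has degree exactly $d(N-1)$. It vanishes at no $t_j$.

Let $\sigma(t)$ be the number of positive eigenvalues of $G(t)$. It is locally constant away from the points $t_j$ and the zeros of $F$, and it has the following properties.

$1^0$. When $t$ increases through $t_j$, $\sigma$ jumps by $d\operatorname{sign}c_j$, because $b_j\in\operatorname{int}K$.

$2^0$. At a real zero $t_0$ of $F$, the size of the jump is at most the multiplicity of the zero. Indeed, if exactly $l$ eigenvalues of $G(t_0)$ vanish, the jump is at most $l$, and (4) gives $F(t)=O(|t-t_0|^l)$.

$3^0$. $\sigma=k$ near $-\infty$, and $\sigma=d-k$ near $+\infty$.

$4^0$. We have $G(\alpha)=\beta X-Y$ and $G(\beta)=\alpha X-Y$. Since $P$ has no zero on the segment joining these vectors, $\sigma(\alpha)=\sigma(\beta)=:\sigma_0$.

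Let $N_1,N_2,N_3$ count the points $t_j$ in $(-\infty,\alpha)$, $(\alpha,\beta)$ and $(\beta,\infty)$. The signs of $c_j$ on these intervals are $+,-,+$. By $1^0$–$4^0$, the numbers of zeros of $F$ in the three intervals, counted with multiplicity, are at least
$$dN_1+k-\sigma_0,\qquad dN_2,\qquad dN_3+\sigma_0-(d-k).$$
Their sum is $d(N-1)+2k>\deg F$, a contradiction. $\square$

We call a linear map $L=(L_{ij}):\mathbb R^p\to\mathbb S^2$ *positive* if $L(K)\subset\mathbb S^2_+$. Since $|a|e\pm a\in K$, a positive map satisfies
$$-|a|L(e)\preceq L(a)\preceq|a|L(e). \tag{6}$$
The next theorem replaces the partition of a matrix into blocks along two spectral subspaces.

**Theorem 1 (Splitting theorem)** *Let $\mu<\mu'$, and let $y\in\mathbb R^p$ have no eigenvalue in $(\mu,\mu')$. Then every $\eta\in K'$ can be written as $\eta=L_{11}+2L_{12}+L_{22}$, where $L$ is a positive map with*
$$L_{12}(e)=L_{12}(y)=0,\qquad L_{11}(y)\le\mu L_{11}(e),\qquad L_{22}(y)\ge\mu'L_{22}(e). \tag{7}$$

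**Proof.** Let $\mathcal L$ be the closed convex cone of positive maps satisfying (7), and put $S(L)=L_{11}+2L_{12}+L_{22}$. On $\mathcal L$ we have $S(L)(e)=\operatorname{tr}L(e)$. Hence (6) gives $\|L\|\le c\,S(L)(e)$ on $\mathcal L$, and the convex cone $S(\mathcal L)$ is closed.

By the bipolar theorem it suffices to show that $a\in K$ whenever $S(L)(a)\ge0$ for all $L\in\mathcal L$. Since $K$ is closed, we may replace $a$ by $a+\varepsilon e$. So we assume that $S(L)(a)>0$ on $\mathcal L\setminus\{0\}$.

Pair a map $L$ with a triple $(a^0,a^1,a^2)$ by $L_{11}(a^0)+2L_{12}(a^1)+L_{22}(a^2)$, and let $V=\operatorname{span}\{e,y\}$. Then $\mathcal L=\mathcal M'$, where $\mathcal M$ is the convex cone generated by the triples
$$(b,sb,s^2b)\ \ (b\in K,\ s\ne1),\qquad(\mu e-y,0,0),\qquad(0,0,y-\mu'e),\qquad(0,v,0)\ \ (v\in V).$$
The triple $(a,a,a)$ is strictly positive on $\mathcal L\setminus\{0\}$. Hence it lies in $\operatorname{int}\operatorname{cl}\mathcal M=\operatorname{int}\mathcal M$, and it stays in $\mathcal M$ after a small positive multiple of $(e,0,0)$ is subtracted. So there are finitely many $a_j\in K$, at least one of them interior, and numbers $s_j\ne1$ such that
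$$\sum a_j=a+v_0,\qquad\sum s_ja_j=a+v_1,\qquad\sum s_j^2a_j=a+v_2 .$$
Here $v_0\in\mathbb R_+(y-\mu e)$, $v_1\in V$ and $v_2\in\mathbb R_+(\mu'e-y)$.

Put $b_j=(1-s_j)^2a_j$ and $t_j=1/(1-s_j)$. Then
$$X:=\sum b_j=v_0-2v_1+v_2,\qquad Y:=\sum t_jb_j=v_0-v_1,\qquad a=\sum t_j^2b_j-v_0 .$$
In particular $X,Y\in V$, $X\in\operatorname{int}K$, and $v_2=X-2Y+v_0$.

For $v=\alpha e+\beta y\in V$ write $v[i]=\alpha+\beta\lambda_i(y)$. These numbers depend linearly on $v$ and are its eigenvalues, so $X[i]>0$. If $\lambda_i(y)\le\mu$, then $v_0[i]\le0$. If $\lambda_i(y)\ge\mu'$, then $v_2[i]\le0$, that is, $v_0[i]\le2Y[i]-X[i]$. In both cases
$$v_0[i]\le Y[i]^2/X[i]. \tag{8}$$
Two cases remain.

$1^0$. *$Y=\tau X$ for some $\tau$.* Then (8) gives $\tau^2X-v_0\in K$. Therefore
$$a=\sum(t_j-\tau)^2b_j+(\tau^2X-v_0)\in K .$$

$2^0$. *$X$ and $Y$ are linearly independent.* Then they span $V$, so $v_0=c_0X+c_1Y$. With $\varphi(t)=t^2-c_1t-c_0$ we have $a=\sum\varphi(t_j)b_j$. If $\varphi\ge0$ on $\mathbb R$, then $a\in K$. Otherwise $\varphi(t)=(t-\alpha)(t-\beta)$ with $\alpha<\beta$. The zeros of $t\mapsto P(tX-Y)$ are the numbers $Y[i]/X[i]$, and (8) says that $\varphi$ is nonnegative at each of them. So none lies in $(\alpha,\beta)$, and Lemma 1 gives $a\in K$. $\square$

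**Theorem 2 (Compression to $2\times2$ matrices)** *Let $z\in K$ have both zero and positive eigenvalues, and let $\gamma$ be the smallest positive one. Let $\Omega(z)$ be the set of positive maps $L$ with*
$$L(e)=I,\qquad L_{11}(z)=L_{12}(z)=0,\qquad L_{22}(z)\ge\gamma .$$
*Then $\Omega(z)$ is compact, and every $\eta\in\Sigma$ has the form $r^TL(\cdot)r$ with $L\in\Omega(z)$ and a unit vector $r\in\mathbb R^2$. Moreover*
$$\lambda_1(a)=\min_{L\in\Omega(z)}\lambda_{\min}(L(a))\qquad\text{for all }a\in\mathbb R^p. \tag{9}$$

**Proof.** Compactness follows from (6). Given $\eta\in\Sigma$, apply Theorem 1 with $y=z$, $\mu=0$ and $\mu'=\gamma$. The resulting map $\tilde L$ satisfies $\tilde L_{11}(z)=0$, since $z\in K$. Also $\tilde L(e)=\operatorname{diag}(r_1^2,r_2^2)$ with $r_1^2+r_2^2=1$.

If $r_1r_2\ne0$, take $L_{ij}=\tilde L_{ij}/(r_ir_j)$. If $r_i=0$, positivity forces $\tilde L_{ii}=\tilde L_{12}=0$. In that case use (5) to choose $\eta^-,\eta^+\in\Sigma$ with $\langle\eta^-,z\rangle=0$ and $\langle\eta^+,z\rangle\ge\gamma$. Take $L=\operatorname{diag}(\eta,\eta^+)$ if $r_2=0$, and $L=\operatorname{diag}(\eta^-,\eta)$ if $r_1=0$.

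Every $L\in\Omega(z)$ satisfies $L(a)\succeq\lambda_1(a)I$. Representing a minimizer $\eta$ in (5) as above gives equality in (9). $\square$

Estimates for $2\times2$ matrices now pass to all hyperbolic polynomials, with constants independent of degree and dimension. As an example we give an analogue of the Davis–Kahan theorem [6].

**Corollary 1** *Let $z,\gamma$ be as in Theorem 2, and let $|h|<\gamma$. If $\eta\in\Sigma$ and $\langle\eta,z+h\rangle=\lambda_1(z+h)$, then some $\bar\eta\in\Sigma$ with $\langle\bar\eta,z\rangle=0$ satisfies*
$$|\langle\eta-\bar\eta,a\rangle|\le\frac{2|h|}{\gamma-|h|}\,|a|\qquad\text{for all }a .$$

**Proof.** Write $\eta=r^TL(\cdot)r$ and take $\bar\eta=L_{11}$. By (9), $r$ is an eigenvector of $L(z+h)$ with eigenvalue $\lambda=\lambda_1(z+h)\le|h|$. The second row of $(L(z)-\lambda I)r=-L(h)r$ gives $(\gamma-|h|)|r_2|\le|h|$. The matrix $rr^T-E_{11}$ has eigenvalues $\pm r_2$, so the claim follows from (6). $\square$

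## 4 Reduction to a vertex

**Theorem 3 (Quadratic reduction)** *The map $\Xi(h)=(h,hh^T)\in\mathbb R^p\times\mathbb S^p$ reduces every hyperbolicity cone $K\subset\mathbb R^p$ to a vertex at every $z\in K$. For $z$ and $\gamma$ as in Theorem 2, the equivalence $z+h\in K\iff\Xi(h)\in Q$ holds whenever $|h|<\gamma$.*

**Proof.** If $z\in\operatorname{int}K$, let $Q$ be the whole space. If all eigenvalues of $z$ vanish, then $\pm z\in K$, and we take $Q=K\times\mathbb S^p$.

In the remaining case (9) shows that $z+h\in K$ exactly when $L(z+h)\succeq0$ for all $L\in\Omega(z)$. For $|h|<\gamma$ we have $L_{22}(z+h)>0$ by (6). Hence $L(z+h)\succeq0$ is equivalent to
$$\det L(z+h)=L_{22}(z)L_{11}(h)+\det L(h)\ge0 .$$
This polynomial in $h$ has degree at most two and no constant term. So it equals $\langle\omega_L,\Xi(h)\rangle$, where $\omega_L$ depends continuously on $L$. Put $Q=\{\omega_L\mid L\in\Omega(z)\}'$. We have $\langle\omega_L,\Xi'(0)e\rangle=L_{22}(z)\ge\gamma$, and $\Omega(z)$ is compact. Therefore $\Xi'(0)e\in\operatorname{int}Q$. $\square$

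**Example 1** Let $P(a)=(a_0a_3-a_1^2)(a_0a_3-a_2^2)$, $e=(1,0,0,1)$ and $z=(0,0,0,1)$. Near $z$ the cone is given by $a_0\ge\max(a_1^2,a_2^2)/a_3$. Thus $K-z$ is not locally a cone, and no linear map gives a reduction. No submersion does either. Indeed, the tangent cone at $z$ is a half-space, so $Q$ would be a half-space, and the boundary of $K$ would be a $C^1$ surface near $z$, which is false.

The next corollary shows that the convex functions $-(\lambda_1+\dots+\lambda_k)$ are $C^\infty$-decomposable in the sense of [21] at every point.

**Corollary 2** *Let $P$ be hyperbolic, $1\le k\le d$, $S_k=\lambda_1+\dots+\lambda_k$ and $z\in\mathbb R^p$. There is a compact set $\Pi$ of polynomials of degree at most four, all vanishing at $0$, such that*
$$S_k(z+h)=S_k(z)+\min_{\pi\in\Pi}\pi(h)\qquad\text{for all small }h .$$

**Proof.** The product $\prod_{|J|=k}\sum_{i\in J}\lambda_i(a)$ is symmetric in the eigenvalues, so it is a polynomial in $a$. It is hyperbolic with smallest eigenvalue $S_k/k$ (compare [1]). Hence we may take $k=1$. Subtracting a multiple of $e$, we may also assume $\lambda_1(z)=0$. If all eigenvalues of $z$ vanish, the claim follows from (5).

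Otherwise, for $L\in\Omega(z)$ and $h$ in a small closed ball $U$,
$$\lambda_{\min}(L(z+h))=L_{11}(h)-L_{12}(h)^2\psi_L(h),\qquad \psi_L(h)=\frac{2}{D+\sqrt{D^2+4L_{12}(h)^2}},$$
where $D=L_{22}(z+h)-L_{11}(h)\ge\gamma/2$. The second derivatives of $\psi_L$ are bounded on $U$ uniformly in $L$. So for a fixed $M$ and all $h,\bar h\in U$,
$$\psi_L(h)\ge\psi_L(\bar h)+\psi_L'(\bar h)(h-\bar h)-M\|h-\bar h\|^2 .$$
Replacing $\psi_L$ by the right-hand side gives a polynomial $\pi_{L,\bar h}$ of degree at most four that vanishes at $0$. It majorizes $\lambda_{\min}(L(z+h))$ on $U$, with equality at $h=\bar h$. These polynomials form a compact set, and (9) completes the proof. $\square$

For the optimality conditions a one-sided version of this structure is enough. Let $K$ be any closed convex cone with nonempty interior, and let $z\in K$. Denote by $\mathcal P(z)$ the closed convex cone of parabolas
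$$\eta(s)=\eta^0+s\eta^1+\tfrac12s^2\eta^2\quad\text{with}\quad\eta(s)\in K'\ \text{ for } s\ge0,\qquad\langle\eta^0,z\rangle=\langle\eta^1,z\rangle=0 .$$
We identify a parabola with the triple $(\eta^0,\eta^1,\eta^2)$. The cone $\mathcal P(z)$ is invariant under the substitutions $s\mapsto cs$, $c\ge0$. Consider the following property.

$\mathbb P(z)$: There is $M$ such that, for every small $h$ with $z+h\in\operatorname{bd}K$, some $\eta\in\mathcal P(z)$ satisfies
$$\|\eta^0\|=1,\qquad\|\eta^1\|,\|\eta^2\|\le M,\qquad\langle\eta(\|h\|),z+h\rangle=0 .$$

If $h=0$, or if $\pm z\in K$, a constant parabola given by a supporting functional meets this requirement. In particular $\mathbb P(0)$ holds for every $K$.

**Lemma 2** *If $K$ is a finite product of hyperbolicity cones and copositive cones, then $\mathbb P(z)$ holds at every $z\in K$.*

**Proof.** A boundary point of a product has a component $z_i+h_i$ on the boundary of its factor. A parabola for that factor, reparametrized by $s\mapsto s\|h_i\|/\|h\|$, serves for the product. So we treat a single factor, with $z\in\operatorname{bd}K$, $-z\notin K$ and $h\ne0$.

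*Hyperbolicity cones.* By (9), the matrix $L(z+h)$ is singular for some $L\in\Omega(z)$. For $|h|\le\gamma/2$ its kernel contains $(1,c\|h\|)$, where
$$c=-\frac{L_{12}(h)}{\|h\|\,L_{22}(z+h)}$$
is bounded independently of $h$ and $L$. Take $\eta(s)=(L_{11}+2csL_{12}+c^2s^2L_{22})/\|L_{11}\|$. Its coefficients are bounded because $\|L_{11}\|\ge1/\|e\|$.

*Copositive cones.* There is a unit vector $v\ge0$ with $v^T(z+h)v=0$. Let $I$ be its support, and denote principal submatrices by the subscript $I$. The vector $v$ is a local minimizer of the form $z+h$ on $\mathbb R^I$. Hence $(z+h)_Iv=0$, and so $\|z_Iv\|\le\|h\|$.

Among the $r\in\mathbb R^I$ with $0\le r\le v$ and $z_Ir=z_Iv$, choose one with the least sum of coordinates. Let $J$ be its support. No nonzero nonnegative vector supported in $J$ lies in $\ker z_I$, for otherwise a small multiple of it could be subtracted from $r$. By compactness, $\|r\|\le c_{I,J}\|z_Ir\|$. There are finitely many pairs $(I,J)$, so $\|r\|\le c\|h\|$ with $c$ depending only on $z$.

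Put $\bar v=v-r\ge0$. Then $z_I\bar v=0$, and $\|\bar v\|\ge1/2$ for small $h$. The required parabola is
$$\eta(s)=\frac{v(s)v(s)^T}{\|\bar v\|^2},\qquad v(s)=\bar v+\frac{s}{\|h\|}\,r .\qquad\square$$

**Lemma 3** *If $\mathbb P(z)$ holds, then the $C^{1,1}$ map*
$$\Xi(h)=\big(h,\ \|h\|h,\ \tfrac12\|h\|^2(z+h)\big) \tag{10}$$
*reduces $K$ to a vertex at $z$. The cone $Q$ can be chosen so that $\operatorname{int}Q\ne\emptyset$, $Q'\subset\mathcal P(z)$, and $\eta^0\ne0$ for every nonzero $\eta\in Q'$.*

**Proof.** For interior $z$ let $Q$ be the whole space. Otherwise let $\Gamma$ be the compact set of $\eta\in\mathcal P(z)$ with $\|\eta^0\|=1$ and $\|\eta^1\|,\|\eta^2\|\le M$, and put $Q=\Gamma'$.

Fix $e\in\operatorname{int}K$. There is $\delta>0$ with $\langle\eta^0,e\rangle\ge\delta$ on $\Gamma$. Hence $\Xi'(0)e=(e,0,0)\in\operatorname{int}Q$. For the same reason the convex cone generated by $\Gamma$ is closed. It therefore equals $Q'$, which has the stated properties.

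For $\eta\in\Gamma$ put $\pi_\eta(h)=\langle\eta,\Xi(h)\rangle=\langle\eta(\|h\|),z+h\rangle$. If $z+h\in K$, all these numbers are nonnegative, so $\Xi(h)\in Q$.

If $z+h\notin K$, then $z+h+te\in\operatorname{bd}K$ for some $t>0$ with $t=O(\|h\|)$. By $\mathbb P(z)$, some $\eta\in\Gamma$ has $\pi_\eta(h+te)=0$. Near $0$ the derivative of $\pi_\eta$ in the direction $e$ is at least $\delta/2$, uniformly in $\eta$. Hence $\pi_\eta(h)<0$, and $\Xi(h)\notin Q$. $\square$

The next theorem shows that the class $C^{1,1}$ is needed for reducing even linear copositive constraints.

**Theorem 4 (Copositive cones)** *The copositive cone $K\subset\mathbb S^k$ is reduced to a vertex at each of its points by the $C^{1,1}$ map (10). For $k\ge2$, no $C^2$ map reduces it to a vertex at $z=E_{22}$.*

**Proof.** The first claim follows from Lemmas 2 and 3. Suppose that $\Xi$ is a $C^2$ reduction at $z=E_{22}$, and put $w=E_{12}+E_{21}$. For $t\ge0$ both $z+tw$ and $z-tw+t^2E_{11}$ lie in $K$. Hence $\pm\Xi'(0)w\in Q$. It follows that
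$$\Xi(-tw)=\Xi(tw)-2t\,\Xi'(0)w+o(t^2)$$
is within $o(t^2)$ of $Q$. By (3), $\operatorname{dist}(z-tw,K)=o(t^2)$. But the form $z-tw$ takes the value $-t^2$ at $(1,t,0,\dots,0)$, a contradiction. $\square$

## 5 Second-order conditions

Let $x^0$ be feasible for (1), and put $z=-g(x^0)$. We call $u\ne0$ *critical* if $f'(x^0)u\in-C$ and $\langle\zeta,g'(x^0)u\rangle\le0$ for all $\zeta\in K'$ with $\langle\zeta,z\rangle=0$. The set of multipliers is
$$\Delta(x^0)=\{(\xi,\eta)\in C'\times\mathcal P(z)\mid(\xi,\eta^0)\ne0,\ \ f'(x^0)^T\xi+g'(x^0)^T\eta^0=0\}.$$
For $(y^0,w^0)\in(f,g)''_u(x^0)$ put
$$H(\xi,\eta)=\langle\xi,y^0\rangle+\langle\eta^0,w^0\rangle+2\langle\eta^1,g'(x^0)u\rangle+\langle\eta^2,g(x^0)\rangle .$$
This is a second-order Dini derivative of the Lagrangian $\langle\xi,f(x^0+tu)\rangle+\langle\eta(t),g(x^0+tu)\rangle$, in which the multiplier moves together with the point.

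**Theorem 5 (Second-order conditions)** *Consider problem (1) with $C^{1,1}$ data and a feasible point $x^0$.*

**(Necessary Conditions)** *Suppose that $\mathbb P(z)$ holds, as it does when $K$ is a finite product of hyperbolicity and copositive cones. If $x^0$ is a w-minimizer, then*

$\mathbb N''$: *for every critical $u$ and every $(y^0,w^0)\in(f,g)''_u(x^0)$, some $(\xi,\eta)\in\Delta(x^0)$ has $H(\xi,\eta)\ge0$.*

**(Sufficient Conditions)** *Without assuming $\mathbb P(z)$, suppose that*

$\mathbb S''$: *for every critical $u$ and every $(y^0,w^0)\in(f,g)''_u(x^0)$, some $(\xi,\eta)\in\Delta(x^0)$ has $H(\xi,\eta)>0$.*

*Then there is $A>0$ such that, for all $x$ near $x^0$,*
$$\operatorname{dist}(f(x)-f(x^0),-C)+\operatorname{dist}(g(x),-K)\ge A\|x-x^0\|^2. \tag{11}$$
*In particular $x^0$ is an i-minimizer of order two.*

**Proof. Necessary Conditions.** We apply the separation argument of [9] to the reduced problem. Take $\Xi$ and $Q$ from Lemma 3, and put
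$$R=C\times Q,\qquad\Phi(x)=\big(f(x)-f(x^0),\ -\Xi(g(x^0)-g(x))\big).$$
Then $\Phi$ is $C^{1,1}$, $\Phi(x^0)=0$ and $\Phi'(x^0)=(f'(x^0),g'(x^0),0,0)$.

Let $u$ be critical, and put $v=g'(x^0)u$. Since $Q'\subset\mathcal P(z)$, we have $\Phi'(x^0)u\in-R$. Choose $t_k\to0^+$ with $\delta_{t_k}(f,g)(u)\to(y^0,w^0)$. By (10),
$$\delta_{t_k}\Phi(u)\to W:=\big(y^0,\ w^0,\ 2\|v\|v,\ \|v\|^2g(x^0)\big).$$
For $\bar u\in\mathbb R^n$ and $x^k=x^0+t_ku+\frac12t_k^2\bar u$, estimate (2) gives
$$\Phi(x^k)=t_k\Phi'(x^0)u+\tfrac12t_k^2\big(W+\Phi'(x^0)\bar u+o(1)\big). \tag{12}$$
Moreover, let $\omega=(\xi,\eta)\in R'$ be nonzero and orthogonal to $\operatorname{im}\Phi'(x^0)$. Then the parabola $\tilde\eta(s)=\eta(\|v\|s)$ satisfies
$$(\xi,\tilde\eta)\in\Delta(x^0),\qquad H(\xi,\tilde\eta)=\langle\omega,W\rangle. \tag{13}$$

Suppose that $W+\Phi'(x^0)\bar u\in-\operatorname{int}R$ for some $\bar u$. Then (12) gives $\Phi(x^k)\in-\operatorname{int}R$ for large $k$. So $x^k$ is feasible and $f(x^k)-f(x^0)\in-\operatorname{int}C$, which is impossible at a w-minimizer.

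Hence the affine space $W+\operatorname{im}\Phi'(x^0)$ misses the nonempty open cone $-\operatorname{int}R$. Separation yields a nonzero $\omega\in R'$, orthogonal to $\operatorname{im}\Phi'(x^0)$, with $\langle\omega,W\rangle\ge0$. Now (13) gives $\mathbb N''$.

**Sufficient Conditions.** If (11) fails, there are points $x^k=x^0+t_ku^k$, with $t_k\to0^+$ and $\|u^k\|=1$, at which both distances are $o(t_k^2)$. By (2) we may assume that $u^k\to u$ and $\delta_{t_k}(f,g)(u^k)\to(y^0,w^0)\in(f,g)''_u(x^0)$. First-order expansion shows that $u$ is critical.

For any $(\xi,\eta)\in\Delta(x^0)$ the vectors $\eta(t_k)$ are bounded and lie in $K'$. Therefore
$$o(t_k^2)\ge\langle\xi,f(x^k)-f(x^0)\rangle+\langle\eta(t_k),g(x^k)\rangle=\tfrac12t_k^2\big(H(\xi,\eta)+o(1)\big).$$
The terms of order zero and one vanish by the definitions of $\mathcal P(z)$ and $\Delta(x^0)$. Thus $H\le0$ on $\Delta(x^0)$, contrary to $\mathbb S''$. $\square$

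Suppose that $K$ is polyhedral or that $g(x^0)=0$. For critical $u$ the vector $v=g'(x^0)u$ then satisfies $g(x^0)+tv\in-K$ for small $t>0$, and every multiplier has $\langle\eta^0,v\rangle=0$. Expanding $\langle\eta(t),g(x^0)+tv\rangle\le0$ shows that the last two terms of $H$ have a nonpositive sum. So constant parabolas suffice in these cases, and we recover the dual conditions of [9].

## 6 Reversal of the sufficient conditions

For unconstrained problems a reversal is known from [10]. In the constrained case we use the following qualification, which is implied by Robinson's constraint qualification [20].

$\mathbb E(x^0)$: There is $c>0$ such that $\operatorname{dist}(x,g^{-1}(-K))\le c\operatorname{dist}(g(x),-K)$ for all $x$ near $x^0$.

**Theorem 6 (Reversal)** *Consider problem (1) with $C^{1,1}$ data and a feasible point $x^0$. Let $K$ be a finite product of hyperbolicity and copositive cones or, more generally, let $\mathbb P(-g(x^0))$ hold. Then $\mathbb S''$ is equivalent to (11). If also $\mathbb E(x^0)$ holds, then $x^0$ is an i-minimizer of order two if and only if $\mathbb S''$ holds.*

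**Proof.** In view of Theorem 5, only the converse implications need proof.

Assume (11), and suppose that $\mathbb S''$ fails for some $u$ and $(y^0,w^0)$. We keep the notation of the previous proof. By (13), $\langle\omega,W\rangle\le0$ for all $\omega\in(R+\operatorname{im}\Phi'(x^0))'$. Hence $-W\in\operatorname{cl}(R+\operatorname{im}\Phi'(x^0))$.

Given $\varepsilon>0$, choose $\bar u$ with $\operatorname{dist}(W+\Phi'(x^0)\bar u,-R)<\varepsilon$. Then (12) gives $\operatorname{dist}(\Phi(x^k),-R)\le\varepsilon t_k^2$ for large $k$. By (3), the left side of (11) at $x^k$ is at most $(1+c)\varepsilon t_k^2$. Since $\|x^k-x^0\|/t_k\to\|u\|>0$, this contradicts (11) for small $\varepsilon$.

Now let $x^0$ be an i-minimizer of order two with constant $A$, and let $\mathbb E(x^0)$ hold. For $x$ near $x^0$ take a nearest feasible point $\bar x$, and put $\rho=\|x-\bar x\|\le\|x-x^0\|\le1$. With $\ell$ a local Lipschitz constant of $f$,
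$$\|x-x^0\|^2\le2\|\bar x-x^0\|^2+2\rho^2\le\frac2A\Big(\operatorname{dist}(f(x)-f(x^0),-C)+\ell\rho\Big)+2\rho .$$
Since $\rho\le c\operatorname{dist}(g(x),-K)$, we obtain (11) with another constant, and hence $\mathbb S''$. $\square$

We finish with the question left open in [9]. The qualification $\mathbb Q_{1,1}(x^0)$ used there requires, for certain directions $u$ tangent to the linearized constraint and certain sequences $t_k\to0^+$, feasible points $x^0+t_ku^k$ with $u^k\to u$. The two examples below show that the answer is negative for two independent reasons. In both, $n=2$ and $x^0=0$.

**Example 2** Let $C=\mathbb R_+$, $K=\mathbb S^2_+$, and
$$f(x)=x_2-x_1^2,\qquad g(x)=-\begin{pmatrix}x_2&2x_1\\2x_1&1\end{pmatrix}.$$
The feasible set is $\{x_2\ge4x_1^2\}$. On it $f(x)\ge x_1^2+x_2/2$, so $x^0$ is an i-minimizer of order two. The choice $u^k=u+(0,4t_ku_1^2)$ verifies $\mathbb Q_{1,1}(x^0)$.

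Up to a positive factor, every multiplier has $\xi=1$ and $\eta^0=E_{11}$. For the critical direction $u=(1,0)$ we get $\langle\xi,y^0\rangle+\langle\eta^0,w^0\rangle=-2$. So both the necessary and the sufficient condition of [9, Theorem 5] fail at $x^0$. In contrast, the parabola $\eta(s)=(1,-2s)^T(1,-2s)$ gives $H=-2+16-8=6>0$.

**Example 3** Let $C=\mathbb R^2_+$, $K=\mathbb R_+$, $f(x)=(x_2,-x_2)$ and $g(x)=(x_1^4-x_2^2)(x_1^2+x_2^2)$. The feasible set is $\{|x_2|\ge x_1^2\}$, and $\operatorname{dist}(f(x),-C)=|x_2|$. So $x^0$ is an i-minimizer of order two. The qualification $\mathbb Q_{1,1}(x^0)$ holds, with $u^k=u$ if $u_2\ne0$ and $u^k=(u_1,t_ku_1^2)$ otherwise.

Here $g(x^0)=0$, $g'(x^0)=0$ and $(f,g)''_u(x^0)=\{0\}$. Thus $H$ vanishes identically for the critical direction $u=(1,0)$. Hence $\mathbb E(x^0)$ cannot be replaced by $\mathbb Q_{1,1}(x^0)$ in Theorem 6, even for polyhedral cones and polynomial data.

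## References

[1] H. H. Bauschke, O. Güler, A. S. Lewis, H. S. Sendov: *Hyperbolic polynomials and convex analysis.* Canad. J. Math. 53 (2001), 470–488.

[2] M. Benko, H. Gfrerer, J. J. Ye, J. Zhang, J. Zhou: *Second-order optimality conditions for optimization problems with generalized equation constraints.* arXiv:2604.25044 (2026).

[3] J. F. Bonnans, R. Cominetti, A. Shapiro: *Second order optimality conditions based on parabolic second order tangent sets.* SIAM J. Optim. 9 (1999), 466–492.

[4] J. F. Bonnans, A. Shapiro: *Perturbation analysis of optimization problems.* Springer, New York, 2000.

[5] P. Brändén: *Obstructions to determinantal representability.* Adv. Math. 226 (2011), 1202–1212.

[6] C. Davis, W. M. Kahan: *The rotation of eigenvectors by a perturbation. III.* SIAM J. Numer. Anal. 7 (1970), 1–46.

[7] L. Gårding: *An inequality for hyperbolic polynomials.* J. Math. Mech. 8 (1959), 957–965.

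[8] H. Gfrerer: *Second-order optimality conditions for scalar and vector optimization problems in Banach spaces.* SIAM J. Control Optim. 45 (2006), 972–997.

[9] I. Ginchev, A. Guerraggio, M. Rocca: *Second-order conditions in $C^{1,1}$ constrained vector optimization.* Working paper 2004/17, Facoltà di Economia, Università dell'Insubria, Varese, 2004.

[10] I. Ginchev, A. Guerraggio, M. Rocca: *From scalar to vector optimization.* Appl. Math. 51 (2006), 5–36.

[11] O. Güler: *Hyperbolic polynomials and interior point methods for convex programming.* Math. Oper. Res. 22 (1997), 350–377.

[12] C. Gutiérrez, B. Jiménez, V. Novo: *On second-order Fritz John type optimality conditions in nonsmooth multiobjective programming.* Math. Program. 123 (2010), 199–223.

[13] F. R. Harvey, H. B. Lawson: *Gårding's theory of hyperbolic polynomials.* Comm. Pure Appl. Math. 66 (2013), 1102–1128.

[14] J. W. Helton, V. Vinnikov: *Linear matrix inequality representation of sets.* Comm. Pure Appl. Math. 60 (2007), 654–674.

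[15] R. V. Kadison: *A generalized Schwarz inequality and algebraic invariants for operator algebras.* Ann. of Math. 56 (1952), 494–503.

[16] T. Kato: *On the upper and lower bounds of eigenvalues.* J. Phys. Soc. Japan 4 (1949), 334–339.

[17] H. Kawasaki: *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems.* Math. Program. 41 (1988), 73–96.

[18] B. F. Lourenço, V. Roshchina, J. Saunderson: *Hyperbolicity cones are amenable.* Math. Program. 204 (2024), 753–764.

[19] A. Mohammadi, B. S. Mordukhovich, M. E. Sarabi: *Parabolic regularity in geometric variational analysis.* Trans. Amer. Math. Soc. 374 (2021), 1711–1763.

[20] S. M. Robinson: *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems.* SIAM J. Numer. Anal. 13 (1976), 497–513.

[21] A. Shapiro: *On a class of nonsmooth composite functions.* Math. Oper. Res. 28 (2003), 677–692.

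[22] N. V. Tuyen: *On second-order Karush–Kuhn–Tucker optimality conditions for $C^{1,1}$ vector optimization problems.* arXiv:2503.00927 (2025).
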